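# Twin Environments: The Error Floor of Meta-Learning with Gibbs Base Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds for meta-learning keep a *within-task term* that does not vanish as the number of tasks grows. We determine how much of this gap is *unavoidable for every method*. We work in the setting of the PAC-optimal hyper-posterior (PACOH): $m$ samples per task, a Gibbs base learner with inverse temperature $\beta$, and a possibly unbounded loss. For nonnegative losses with bounded second moment and $1\le\beta\le m$, the unavoidable gap is
$$\exp\big(-\tilde\Theta(\min\{m,\ m^2/\beta^2\})\big).$$
For the lower bound, we construct *twin environments* that generate identically distributed datasets but have different transfer errors. For the upper bound, we derive a PAC-Bayesian bound whose within-task term is exponentially small, and whose closed-form minimizer competes with the *true transfer error* of the best prior. At the standard choice $\beta=\sqrt m$, the existing gap of order $m^{-1/2}$ can thus be reduced to $e^{-\Theta(m)}$, and no further.

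## 1. Introduction

A meta-learner uses $n$ datasets of size $m$ to choose a prior for future tasks. Rothfuss et al. (2021) bound the resulting *transfer error* for Gibbs base learners in terms of marginal likelihoods, and call the minimizer of their bound the PACOH. The bound contains a term of order $\beta/m$ that survives as $n\to\infty$. Moreover, the PACOH is optimal only relative to this bound. We ask how much better *any* bound and *any* meta-learner could be.

Infinitely many tasks reveal the joint law of $m$ points from a task. The transfer error, however, involves $m+1$ points: $m$ for training and one for testing. We call the resulting worst-case ambiguity the *error floor*.

Our first result is a *lower bound* on the floor. It holds for every number of tasks and every procedure, PAC-Bayesian or not. The proof hides one bit in a task so that $m$ points reveal nothing about it, while the test loss of the Gibbs posterior still depends on it.

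Our second result shows that this lower bound is *essentially attained*. We introduce an estimator of the transfer error that overwrites some training points with copies of others and validates on the overwritten points. Its bias is exponentially small in $\min\{m,m^2/\beta^2\}$, for every hypothesis space and prior. The two exponents agree up to a constant factor when $\beta\le\sqrt m$, and up to a factor $O(\ln^3 m)$ when $\sqrt m<\beta\le m$.

## 2. Related Work

**Bounds for meta-learning.** The bounds of Pentina & Lampert (2014), Amit & Meir (2018) and Rothfuss et al. (2021; 2023) have within-task terms that decay at best polynomially in $m$. Farid & Majumdar (2021) replace these terms by a uniform stability constant, which is of order $\beta/m$ for Gibbs learners with bounded loss. Riou et al. (2023) obtain fast rates in $n$ but retain a within-task term. Ding et al. (2021) tighten the bounds when observed tasks are larger than target tasks. Ordinary hold-out and leave-one-out estimates are unbiased for a learner trained on fewer than $m$ points. In contrast, we keep both the sample size and the base learner of Rothfuss et al. unchanged.

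**Impossibility results.** Gastpar et al. (2023; 2024), Luo & Barber (2024) and Nachum et al. (2025) prove limits on evaluating an algorithm from a single dataset. Our lower bound must survive infinitely many independent datasets, so it needs exact equality of laws. It is classical that mixtures need not be identifiable from groups of fixed size (Teicher, 1963; Vandermeulen & Scott, 2015). To our knowledge, the effect of this on the risk of a Gibbs learner has not been quantified.

**Techniques.** Our lower bound uses moment matching and polynomial secret sharing (Shamir, 1979). Imitating a larger sample by duplicating points is an idea from sample amplification (Axelrod et al., 2020), whose guarantees depend on the size or dimension of the domain. To remove this dependence, we combine factorization norms (Linial & Shraibman, 2009) with a perceptron-type potential argument (Novikoff, 1962). We handle heavy tails by truncation, in the manner of Catoni (2012).

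## 3. Background: Gibbs Learners and the Transfer Error

**Preliminaries and notation.** Let $l:\mathcal H\times\mathcal Z\to[0,\infty)$ be a measurable loss. A task is a distribution $\mathcal D$ on $\mathcal Z$, and an environment $\mathcal T$ is a distribution over tasks. We write $\mathcal L(h,\mathcal D)$ for the expected loss and $\hat{\mathcal L}(h,S)$ for the average loss on a dataset $S$. Both extend to distributions over $\mathcal H$ by averaging. Given a prior $P$ and $S\in\mathcal Z^m$, the base learner returns
$$Q(S,P)(dh)=P(dh)\,e^{-\beta\hat{\mathcal L}(h,S)}/Z_\beta(S,P).$$
Its risk on a task and its transfer error are
$$F(\mathcal D,P)=\mathbb E_{S\sim\mathcal D^m}\,\mathcal L(Q(S,P),\mathcal D),\qquad \mathcal L(P,\mathcal T)=\mathbb E_{\mathcal D\sim\mathcal T}\,F(\mathcal D,P).$$
The meta-learner observes independent datasets $S_i\sim\mathcal D_i^m$, with $\mathcal D_i\sim\mathcal T$. It turns a hyper-prior $\mathcal P$ into a hyper-posterior $\mathcal Q$, whose transfer error is $\mathcal L(\mathcal Q,\mathcal T)=\mathbb E_{P\sim\mathcal Q}\,\mathcal L(P,\mathcal T)$. We put
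$$\eta=\beta/m,\qquad \kappa=\min\{m,\ m^2/\beta^2\}.$$

Throughout, all tasks satisfy
$$\mathbb E_{z\sim\mathcal D}\,l(h,z)^2\le1\quad\text{for all }h\in\mathcal H.\tag{1}$$
This covers all losses in $[0,1]$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, it also implies the within-task sub-gamma assumption of Rothfuss et al., with variance factor $1$ and scale $0$.

**The PACOH.** Corollary 1 of Rothfuss et al. (2021) bounds $\mathcal L(\mathcal Q,\mathcal T)$ by
$$-\frac1{n\beta}\sum_{i=1}^n\mathbb E_{\mathcal Q}\ln Z_\beta(S_i,P)+\Big(\frac1\lambda+\frac1{n\beta}\Big)D_{KL}(\mathcal Q\|\mathcal P)+C(\delta,\lambda,\beta).\tag{2}$$
With the parameters above, $C$ contains the term $\beta/(2m)$. The minimizer of (2) is the PACOH, which is proportional to $\mathcal P(P)\prod_iZ_\beta(S_i,P)^{\lambda/(n\beta+\lambda)}$.

Minimizing (2) need not find the best prior. Take $\beta\ge1$ and three hypotheses with constant losses $0$, $0.49$ and $1$. Let $P_1$ be the point mass on the second, and let $P_2$ put odds $e^{-\beta/2}:1$ on the other two. Then $Z_\beta(S,P_2)=e^{-\beta/2}<Z_\beta(S,P_1)$, yet $P_2$ has transfer error $1/(1+e^{\beta/2})<0.38$. Under the uniform hyper-prior, the PACOH therefore loses more than $0.05$ against $P_2$, for all $n$ and $\lambda$.

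## 4. Lower Bounds for Meta-Learning

All proofs not given in the text are in Appendix A.

**Twin environments.** We call $\mathcal T_0$ and $\mathcal T_1$ *twins* if they induce the same law of $S\in\mathcal Z^m$. The *error floor* is
$$\Delta(m,\beta)=\sup\,|\mathcal L(P,\mathcal T_0)-\mathcal L(P,\mathcal T_1)|,$$
where the supremum runs over all $\mathcal H,\mathcal Z,l,P$ and all twins satisfying (1).

**Theorem 1.** *For $1\le\beta\le m$, there are finite $\mathcal H$ and $\mathcal Z$, a loss, a prior and twins satisfying (1) whose transfer errors differ by at least*
$$\exp\big(-200\,\kappa\,\ln^3(em/\kappa)\big).$$
*If $\beta\le\sqrt m$, the loss takes values in $\{0,1\}$. For $\beta\ge m\ln(4(m+1)^3)$, there are twins with a $\{0,1\}$-valued loss whose transfer errors differ by at least $1/5$.*

The main construction splits the domain into $R\approx\kappa\ln^2(em/\kappa)$ groups. Each group hides a bit in the degree of a random polynomial, and the twins differ only in the parity of these bits. Reading all the bits takes $m+1$ points. Each hypothesis is tested on one group only, so (1) allows it a penalty of order $\sqrt R$. This is large enough for the Gibbs weights to detect the bit of that group. The normalization by $Z_\beta$ then couples the groups and exposes the parity.

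**Corollary 1.** *Suppose that twins satisfy $\mathcal L(P,\mathcal T_0)-\mathcal L(P,\mathcal T_1)=\varepsilon>0$. Then, for every $n$:*

1. *Any statistic that bounds $\mathcal L(P,\mathcal T_0)$ from above with probability $1-\delta$ under $\mathcal T_0$ is loose by at least $\varepsilon$ with probability $1-\delta$ under $\mathcal T_1$.*
2. *After adding one hypothesis, there is a prior $P'$ such that every meta-learner over $\{P,P'\}$ has expected excess transfer error at least $\varepsilon/4$ in one of the twins.*

*Proof.* The data have the same law in both environments, which gives the first claim. For the second, let $P'$ be the point mass on a new hypothesis whose constant loss is the midpoint of the two transfer errors. If the meta-learner gives $P$ expected weight $\pi$, its excess errors are $\pi\varepsilon/2$ and $(1-\pi)\varepsilon/2$. ∎

## 5. Meta-Learning Down to the Floor

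### 5.1. Estimating the Transfer Error by Copying

Fix integers $b\ge2$ and $r\ge1$ with $2br\le m$. Arrange the first $2br$ points of $S$ into $r$ pairs of blocks $(x_j,y_j)$, each block holding $b$ points. Independently mark one uniformly random position in every block.

For $J\subseteq[r]$, form $S^J$ by overwriting, for each $j\in J$, the marked point of $y_j$ with a copy of the marked point of $x_j$. Let $O^J$ consist of the points that were overwritten. Then $S^J$ still has $m$ points, and $O^J$ is an independent validation set. Define
$$\hat F(S,P)=\sum_{\emptyset\ne J\subseteq[r]}(-1)^{|J|+1}\,\hat{\mathcal L}\big(Q(S^J,P),O^J\big).$$
From now on, probabilities include the marks. They are drawn independently for each dataset and shared across priors.

**Theorem 2.** *If $b^3r\le10^{-10}\kappa$, then for every prior and every task satisfying (1),*
$$\big|\mathbb E\hat F(S,P)-F(\mathcal D,P)\big|\le8\Big(\frac4{3b}\Big)^r,\qquad \mathbb E\hat F(S,P)^2\le4^r.$$

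The bias is an $r$-fold difference between copying and not copying. On a product of a function of the $x$-blocks and a function of the $y$-blocks, each difference gains a factor $1/b$. The Gibbs risk is not such a product, because of the factor $1/Z_\beta$. Our main technical result, Lemma 3, shows that this costs at most $8(4/3)^r$, however rich the hypothesis space is.

**Corollary 2 (The error floor).** *For $1\le\beta\le m$ and $c=4\cdot10^{-12}$,*
$$\exp\big(-200\,\kappa\ln^3(em/\kappa)\big)\ \le\ \Delta(m,\beta)\ \le\ 24\,e^{-c\kappa}.$$

*Proof.* Twins give $\hat F$ the same mean. Taking $b=2$ and $r=\lfloor10^{-11}\kappa\rfloor$ yields $\Delta\le16(2/3)^r$, which is trivial if $r=0$. The lower bound is Theorem 1. ∎

| Inverse temperature | Term $\beta/(2m)$ in (2) | Error floor |
|---|---|---|
| $\beta=\sqrt m$ | $m^{-1/2}/2$ | $e^{-\Theta(m)}$ |
| $\beta=m^\alpha$, $\ 1/2<\alpha<1$ | $m^{\alpha-1}/2$ | $\exp(-\tilde\Theta(m^{2-2\alpha}))$ |
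| $\beta=m$ | $1/2$ | at least $e^{-O(\ln^3m)}$ |
| $\beta\ge m\ln(4(m+1)^3)$ | more than $1$ | at least $1/5$ |

### 5.2. A Hyper-Posterior that Competes with the Best Prior

Let $\hat F_\lambda$ denote $\hat F$ clipped to $[-n/\lambda,n/\lambda]$.

**Theorem 3.** *Fix $\mathcal P$, $\lambda>0$, $\delta\in(0,1]$, and $b,r$ as in Theorem 2. With probability at least $1-\delta$, all $\mathcal Q$ satisfy*
$$\Big|\mathcal L(\mathcal Q,\mathcal T)-\frac1n\sum_{i=1}^n\mathbb E_{\mathcal Q}\hat F_\lambda(S_i,P)\Big|\le\Gamma(\mathcal Q):=\frac{D_{KL}(\mathcal Q\|\mathcal P)+\ln\frac2\delta}{\lambda}+\frac{4^r\lambda}n+8\Big(\frac4{3b}\Big)^r.$$
*On the same event, the hyper-posterior $\mathcal Q^\circ(P)\propto\mathcal P(P)\exp\big(-\frac\lambda n\sum_i\hat F_\lambda(S_i,P)\big)$ satisfies*
$$\mathcal L(\mathcal Q^\circ,\mathcal T)\le\inf_{\mathcal Q}\big\{\mathcal L(\mathcal Q,\mathcal T)+2\Gamma(\mathcal Q)\big\}.$$

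Unlike (2), this bound is two-sided. Its cost in tasks is close to the usual $\varepsilon^{-2}$.

**Corollary 3.** *For every $\gamma>0$ there are $c_\gamma,C_\gamma>0$ with the following property. If $24e^{-c_\gamma\kappa}\le\varepsilon\le1$, $K\ge0$ and*
$$n\ge C_\gamma\big(K+\ln(2/\delta)\big)\,\varepsilon^{-2-\gamma},$$
*then $b,r,\lambda$ can be chosen so that $\Gamma(\mathcal Q)\le\varepsilon$ whenever $D_{KL}(\mathcal Q\|\mathcal P)\le K$.*

## 6. Conclusion

For Gibbs base learners, the polynomial within-task gap of existing bounds can be replaced by one that is exponentially small in $\min\{m,m^2/\beta^2\}$. No method improves this exponent by more than a polylogarithmic factor.

Three limitations remain. First, our constants are unoptimized, so the results concern rates and not practical sample sizes. Second, at $\beta=m$ the logarithmic factor matters, and we do not know whether the floor tends to zero there. Third, for $\sqrt m\ll\beta\le m$ our construction uses rare large losses. For losses in $[0,1]$, our upper bound still holds in this range, but its sharpness is open.

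## Appendix A. Proofs and Derivations

### A.1. Proof of Theorem 1

Put $N=m+1$. The *gap* of two twins is the absolute difference of their transfer errors. We give two constructions.

**Lemma 1.** *For $1\le\beta\le m$, there are twins with a $\{0,1\}$-valued loss and gap at least $e^{-3m-20m/\beta}$.*

*Proof.* Let $\mathcal Z=\{0,1\}$, $l(h_0,z)=0$ and $l(h_1,z)=z$. Give $h_1$ prior odds $e^\tau$, and let $\varsigma$ be the logistic function. On a Bernoulli$(p)$ task,
$$F=p\sum_{j=0}^m\binom mjp^j(1-p)^{m-j}\varsigma(\tau-\eta j).$$
The coefficient of $p^N$ is $(-2)^mg(\tau)$, where
$$g(\tau)=2^{-m}\sum_{j=0}^m(-1)^j\binom mj\varsigma(\tau-\eta j).$$

For $i\in\{0,1\}$, let $\mathcal T_i$ choose $p=j/N$ with probability $2^{-m}\binom Nj$, for $0\le j\le N$ and $j\equiv i \pmod 2$. The sum $\sum_j(-1)^j\binom Nj(j/N)^k$ vanishes for $k\le m$ and equals $(-1)^NN!/N^N$ for $k=N$. Hence the environments are twins, with gap at least $e^{-N}|g(\tau)|$.

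It remains to choose $\tau$. The coefficients in $g$ sum to zero, and their absolute values sum to one. Thus $|g(\tau)|\le e^{-\operatorname{dist}(\tau,[0,\beta])}$, and so $\|g\|_1\le(\beta+4)\|g\|_\infty^{1/2}$.

The density $\varsigma'$ has Fourier transform $\pi\omega/\sinh(\pi\omega)$. The transform of $g$ at $\omega>0$ therefore has modulus $|\sin(\omega\eta/2)|^m\,\pi/\sinh(\pi\omega)$. Taking $\omega=\pi/\eta$ gives $\|g\|_1\ge2\pi e^{-\pi^2/\eta}$. Hence $\max|g|\ge m^{-2}e^{-20m/\beta}$, and we conclude with $e^{-N}m^{-2}\ge e^{-3m}$. ∎

**Lemma 2.** *Let $1\le R\le N$ be an integer and $d=\lceil N/R\rceil$. If $\eta\sqrt{N/d}\ge\ln(4d^3)$, there are twins satisfying (1) with gap at least $(e^{10}\sqrt d)^{-R}$. For $R=1$, the loss is $\{0,1\}$-valued and the gap is at least $1/5$.*

*Proof.* **Step 1 (Construction).** Choose integers $1\le d_g\le d$, for $g\in[R]$, with sum $N$. Let $q$ be a power of two with $2d^2\le q<4d^2$. Put
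$$B=\sqrt{N/d}\ge1,\qquad a=e^{-\eta B}\le\frac1{qd}.$$
Let $\Pi_k$ be the $k$-dimensional space of polynomials over $\mathbb F_q$ of degree less than $k$, with $\Pi_0=\{0\}$.

Data points are triples $(g,x,y)\in[R]\times\mathbb F_q^2$. Hypotheses are pairs $(g,p)$ with $p\in\Pi_{d_g-1}$, and the prior is uniform over all of them. The loss is
$$l\big((g,p),(g',x,y)\big)=B\cdot\mathbf 1\{g=g',\ p(x)\ne y\}.$$
The environment $\mathcal T_i$ draws $s\in\{0,1\}^R$ uniformly subject to $\sum_gs_g\equiv i\pmod2$. It then draws independent uniform polynomials $f_g\in\Pi_{d_g-s_g}$. The resulting task draws $g$ with probability $d_g/N$, draws $x$ uniformly, and sets $y=f_g(x)$. Condition (1) holds because $B^2d_g/N\le1$.

**Step 2 (The environments are twins).** Condition on the inputs $(g,x)$, which are independent of $s$. At fewer than $d_g$ distinct inputs, the values of $f_g$ are independent and uniform, whatever $s_g$ is. Flipping $s_g$ exchanges the two environments. So whenever some group $g$ has fewer than $d_g$ distinct inputs, the labels have the same law in both. This is always the case for $m<\sum_gd_g$ points.

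**Step 3 (The test loss).** Now consider the $m$ training points together with one test point. By Step 2, only one event contributes to the gap: the event $E$ that every group $g$ has exactly $d_g$ points, all with distinct inputs.

By $N!\ge(N/e)^N$ and $k!\le e\sqrt k\,(k/e)^k$, the counts are right with probability at least $(e\sqrt d)^{-R}$. Each group then has distinct inputs with probability at least $1-d^2/(2q)\ge3/4$. Hence
$$\Pr(E)\ge(3/4)^R(e\sqrt d)^{-R}.$$

Fix inputs in $E$, and let $t$ be the group of the test point. Let $\chi_g$ indicate that the $d_g$ points of group $g$ lie on a polynomial in $\Pi_{d_g-1}$. Any $j<d_g$ of these points lie on exactly $q^{d_g-1-j}$ such polynomials, and all $d_g$ of them lie on exactly $\chi_g$.

The unnormalized Gibbs weight of $(g,p)$ is the product of $a+(1-a)\mathbf 1\{p(x)=y\}$ over the training points of group $g$. Expanding this product and summing over $p$ gives the following.

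- A group $g\ne t$ has total weight $u_g+v_g\chi_g$, where $v_g=(1-a)^{d_g}$ and $0<u_g\le(1+qa)^d/q\le e$.
- Group $t$ has total weight $u_t=(1-a+qa)^{d_t-1}\le e$.
- The hypotheses that err on the test point have total weight $u'-v_t\chi_t$, where $v_t=(1-a)^{d_t-1}$.

The numbers $u_g,v_g,u'$ do not depend on the labels, and every $v_g\ge1-1/q\ge1/2$. With $U=\sum_gu_g\le eR$, the test loss of the Gibbs posterior is
$$\Psi(\chi)=B\,\frac{u'-v_t\chi_t}{U+\sum_{g\ne t}v_g\chi_g}.$$

**Step 4 (Extracting the parity).** Given $s$, the $\chi_g$ are independent. They equal $1$ if $s_g=1$ and are Bernoulli$(1/q)$ if $s_g=0$. Hence
$$\mathbb E_{\mathcal T_0}\Psi-\mathbb E_{\mathcal T_1}\Psi=2\Big(\frac{1-1/q}2\Big)^R\sum_{\chi\in\{0,1\}^R}(-1)^{|\chi|}\Psi(\chi).$$
Using $1/z=\int_0^\infty e^{-\tau z}d\tau$, the last sum equals
$$Bv_t\int_0^\infty e^{-\tau U}\prod_{g\ne t}\big(1-e^{-\tau v_g}\big)\,d\tau\ \ge\ \tfrac12e^{-6R}\big(1-e^{-1/2}\big)^{R-1}\ \ge\ e^{-7R},$$
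where we restricted the integral to $[1,2]$. This holds for every $t$. The gap is therefore at least $\Pr(E)\,4^{-R}e^{-7R}\ge(e^{10}\sqrt d)^{-R}$.

For $R=1$ we have $B=1$, $q\ge8$ and $\Pr(E)\ge3/4$, and the sum equals $v_t/U$. The gap is then at least $\frac34\cdot\frac78\cdot\frac7{8e}>\frac15$. ∎

**Combining the lemmas.** Let $1\le\beta\le m$, $\xi=\ln(em/\kappa)\ge1$ and $R=\lceil18\kappa\xi^2\rceil\le19\kappa\xi^2$.

If $R>N$, which includes all $\beta\le\sqrt m$, then $m<18\kappa\xi^2$. Since $m/\beta\le\kappa$, Lemma 1 gives a gap of at least $e^{-74\kappa\xi^2}$.

If $R\le N$, then $\kappa=\eta^{-2}$ and $d\le2N/R\le m/\kappa$. Thus $\eta\sqrt{N/d}\ge3\xi\ge\ln(4d^3)$. Lemma 2 gives a gap of at least $e^{-10\xi R}\ge e^{-190\kappa\xi^3}$.

The last claim of the theorem is Lemma 2 with $R=1$. ∎

### A.2. Proof of Theorem 2

Let $\mu$ be a probability measure on a space $\mathcal X$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Let $\nu$ be a signed measure on $\mathcal X^2$, invariant under swapping coordinates, such that:

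- **(a)** the marginals of $|\nu|$ are at most $\Lambda\mu$, where $\Lambda\ge1$;
- **(b)** $\big|\int A(x)A'(y)\,d\nu\big|\le\|A\|\,\|A'\|$ for all $A,A'\in L^2(\mu)$.

We write $\nu^k$ for the product measure on $k$ pairs $(x_i,y_i)$. Property (b) says that $\nu$ defines a contraction of $L^2(\mu)$. Tensor powers of a contraction are contractions, so (b) also holds for $\nu^k$ and $L^2(\mu^k)$.

Let $f:\mathcal H\to[0,1]$, and let $\phi_h:\mathcal X\to[0,\infty)$ satisfy $\|\phi_h\|\le\sigma$ for all $h$. For $\mathbf x,\mathbf y\in\mathcal X^k$, put $\phi_h(\mathbf x)=\sum_i\phi_h(x_i)$ and
$$G_P(\mathbf x,\mathbf y)=\frac{\mathbb E_{h\sim P}\big[f(h)\,e^{-\phi_h(\mathbf x)-\phi_h(\mathbf y)}\big]}{\mathbb E_{h\sim P}\big[e^{-\phi_h(\mathbf x)-\phi_h(\mathbf y)}\big]}\in[0,1].$$

**Lemma 3.** *If $\Lambda r\sigma^2\le2\cdot10^{-10}$, then $\big|\int G_P\,d\nu^r\big|\le8(4/3)^r$ for every prior $P$.*

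*Proof.* **Step 1 (A potential).** For a square-integrable $w:\mathcal X\to\mathbb R$ and $\mathbf x\in\mathcal X^k$, with $0\le k\le r$, let
$$V_w(\mathbf x)=\sum_{i=1}^k\Big(\frac17-w(x_i)\Big)+64\Lambda r\|w\|^2.$$
Call $A:\mathcal X^k\to\mathbb R$ *admissible* if $|A|\le e^{-V_w}$ for some $w$ that is at most $1/8$ everywhere. Define
$$I(A,A')=\int A(\mathbf x)A'(\mathbf y)G_P(\mathbf x,\mathbf y)\,d\nu^k.$$
Let $M$ be the supremum of $|I(A,A')|$ over all $k\le r$, all priors and all admissible $A,A'$. Admissible functions are bounded by $1$, so $M\le\Lambda^r<\infty$. We will prove
$$M\le4+M/2.\tag{3}$$
This suffices. The constant $e^{-r/7}$ is admissible on $\mathcal X^r$ with $w=0$, so (3) gives $|\int G_P\,d\nu^r|\le8e^{2r/7}\le8(4/3)^r$.

We use two closure properties. First, multiplying by an indicator preserves admissibility. Second, suppose we fix the values of some pairs $(x_i,y_i)$. Then $A$ and $A'$ remain admissible in the other coordinates, because the dropped terms of the potentials are nonnegative. Also, $G_P$ becomes $G_{P'}$ for a reweighted prior $P'$.

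**Step 2 (Forecasting the losses).** Fix $k$, $P$ and admissible $A,A'$, with witnesses $w,w'$. Define a forecast of $\phi_h(\mathbf x)$ and its error by
$$c_h=128\Lambda r\langle w,\phi_h\rangle,\qquad t_h(\mathbf x)=c_h-\phi_h(\mathbf x).$$
Define $c'_h$ and $t'_h(\mathbf y)$ from $w'$ in the same way. Set $\theta=58$ and $\zeta=64\Lambda r\theta^2\sigma^2\le10^{-4}$. Expanding the square in the potential gives
$$V_{w\pm\theta\phi_h}(\mathbf x)\le V_w(\mathbf x)\pm\theta\,t_h(\mathbf x)+\zeta.\tag{4}$$

The forecasts are bounded uniformly in $h$, so $\tilde P(dh)\propto e^{-c_h-c'_h}P(dh)$ is a probability measure. With $\alpha_h=e^{t_h(\mathbf x)}-1$ and $\alpha'_h=e^{t'_h(\mathbf y)}-1$, we have
$$G_P=\frac{\mathbb E_{\tilde P}\big[f(h)(1+\alpha_h)(1+\alpha'_h)\big]}{1+\mathbb E_{\tilde P}\big[\alpha_h+\alpha'_h+\alpha_h\alpha'_h\big]}.\tag{5}$$
Call $\mathbf x$ *good* if $\mathbb E_{\tilde P}\,\alpha_h^2\le1/16$ and *bad* otherwise, and likewise for $\mathbf y$. Then
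$$I(A,A')=I(A\mathbf 1_{\rm good},A'\mathbf 1_{\rm good})+I(A\mathbf 1_{\rm bad},A')+I(A\mathbf 1_{\rm good},A'\mathbf 1_{\rm bad}).\tag{6}$$

**Step 3 (Good forecasts).** Say that a kernel on good pairs has *size at most $s$* if it equals $\int a_\omega(\mathbf x)a'_\omega(\mathbf y)\,\pi(d\omega)$ for some finite measure $\pi$, where $\int a_\omega(\mathbf x)^2d\pi\le s$ and $\int a'_\omega(\mathbf y)^2d\pi\le s$ for all good $\mathbf x,\mathbf y$. Sizes add under sums of kernels, by taking disjoint unions of measure spaces. They multiply under products, by taking product spaces.

Apply (b) for each $\omega$, and then Cauchy–Schwarz in $\omega$. This shows that such a kernel, multiplied by $A\mathbf 1_{\rm good}A'\mathbf 1_{\rm good}$, has $\nu^k$-integral at most $s$ in absolute value.

The numerator of (5) has size at most $(5/4)^2$. The expectation in the denominator has size at most $\frac14+\frac14+\frac1{16}=\frac9{16}$. We expand the reciprocal as a uniformly convergent geometric series. The first term of (6) is then at most $\frac{25}{16}\cdot\frac{16}7<4$ in absolute value.

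**Step 4 (Bad forecasts).** Let $W(\mathbf x)=\mathbb E_{\tilde P}[\alpha_h^2\mathbf 1\{|t_h|>1/8\}]$, which is finite. Since $(e^{1/8}-1)^2<1/32$, every bad $\mathbf x$ has $W(\mathbf x)>1/32$. Hence
$$A\mathbf 1_{\rm bad}=\mathbb E_{h\sim\tilde P}\big[A_h^++A_h^-\big],\qquad A_h^\pm=A\mathbf 1_{\rm bad}\,\frac{\alpha_h^2\,\mathbf 1\{\pm t_h>1/8\}}{W}.$$
We fix $h$ and bound three contributions.

*Case I: the forecast is too high.* On the support of $A_h^+$ we have $\alpha_h^2\le e^{2t_h}$ and $(\theta-2)t_h\ge7$. By (4),
$$|A_h^+|\le32e^{2t_h}e^{-V_w}\le32e^{\zeta-7}e^{-V_{w-\theta\phi_h}}.$$
Since $\phi_h\ge0$, we have $w-\theta\phi_h\le1/8$. Therefore $|I(A_h^+,A')|\le32e^{\zeta-7}M$.

*Case II: the forecast is too low, and some loss is large.* Consider the part of $A_h^-$ on which $\theta\phi_h(x_i)>1/56$ for some $i$. Split it according to the first such $i$, and fix the pair $(x_i,y_i)$. Since $|A_h^-|\le32e^{-V_w}$, the integral over the other pairs is at most $32M$ in absolute value. By (a) and Markov's inequality, the relevant pairs $(x_i,y_i)$ have $|\nu|$-measure at most $\Lambda\,56^2\theta^2\sigma^2$. Summing over $i$, this part contributes at most
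$$32\,r\Lambda\,56^2\theta^2\sigma^2M=1568\,\zeta M.$$

*Case III: the forecast is too low, and no loss is large.* Let $\tilde w=w+\theta\phi_h$. On the remaining part of $A_h^-$, we have $\tilde w(x_i)\le\frac18+\frac1{56}=\frac17$ for all $i$. By (4), $|A_h^-|\le32e^{\zeta-7}e^{-V_{\tilde w}}$.

The function $\tilde w$ may exceed $1/8$. So let $\mathcal R=\{\tilde w>1/8\}$ and $\bar w=\tilde w\mathbf 1_{\mathcal R^c}\le1/8$. Split according to the set $J=\{i:x_i\in\mathcal R\}$. Since $64\|\tilde w\|^2\ge64\|\bar w\|^2+\mu(\mathcal R)$, the piece indexed by $J$ satisfies
$$V_{\tilde w}(\mathbf x)\ge V_{\bar w}(\mathbf x_{J^c})+\Lambda r\mu(\mathcal R).$$
Fix the pairs indexed by $J$. The integral over the other pairs is at most $32e^{\zeta-7}e^{-\Lambda r\mu(\mathcal R)}M$ in absolute value. By (a), the fixed pairs range over a set of $|\nu|^{|J|}$-measure at most $(\Lambda\mu(\mathcal R))^{|J|}$. Moreover,
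$$\sum_{J\subseteq[k]}(\Lambda\mu(\mathcal R))^{|J|}=(1+\Lambda\mu(\mathcal R))^k\le e^{\Lambda r\mu(\mathcal R)}.$$
So this part contributes at most $32e^{\zeta-7}M$.

**Step 5 (Conclusion).** Averaging over $h$ gives
$$|I(A\mathbf 1_{\rm bad},A')|\le\big(64e^{\zeta-7}+1568\,\zeta\big)M\le M/4.$$
The same argument, with the roles of $\mathbf x$ and $\mathbf y$ exchanged, bounds the last term of (6) by $M/4$. Taking the supremum proves (3). ∎

**Applying the lemma.** Let $\mathcal X=\mathcal Z^b$ and $\mu=\mathcal D^b$. Let $\rho$ be the law of a pair of blocks after copying. It is symmetric and has marginals $\mu$. Thus $\nu=b(\mu\otimes\mu-\rho)$ satisfies (a) with $\Lambda=2b$.

To check (b), let $A_i(z)$ be the conditional mean of $A-\mathbb EA$ given that the $i$-th point of the block equals $z$. Define $A'_j$ likewise. Averaging over the two marks gives
$$\int A(x)A'(y)\,d\nu=-\frac1b\Big\langle\sum_iA_i,\ \sum_jA'_j\Big\rangle_{L^2(\mathcal D)}.$$
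By Cauchy–Schwarz and Bessel's inequality,
$$\Big\|\sum_iA_i\Big\|_{L^2(\mathcal D)}^2\le b\sum_i\|A_i\|_{L^2(\mathcal D)}^2\le b\|A\|^2.$$
This proves (b).

Take $f(h)=\mathcal L(h,\mathcal D)$ and $\phi_h(x)=\eta\sum_{z\in x}l(h,z)$. By (1), $f\le1$ and $\|\phi_h\|\le\sigma:=b\eta$. Since $\kappa\eta^2\le1$, we get $\Lambda r\sigma^2=2b^3r\eta^2\le2\cdot10^{-10}$.

Given the marks, $O^J$ is an i.i.d. sample independent of $S^J$. Hence
$$F(\mathcal D,P)-\mathbb E\hat F=\sum_{J\subseteq[r]}(-1)^{|J|}\,\mathbb E\,\mathcal L\big(Q(S^J,P),\mathcal D\big)=b^{-r}\,\mathbb E\int G_{P'}\,d\nu^r.$$
Here $P'$ is $P$ reweighted by the Gibbs factors of the other $m-2br$ points, and the last expectation is over those points. Lemma 3 gives the bias bound.

By Jensen's inequality, independence and (1), each of the $2^r-1$ terms of $\hat F$ has second moment at most $1$. Minkowski's inequality then gives $\mathbb E\hat F^2\le4^r$. ∎

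### A.3. Proofs of Theorem 3 and Corollary 3

Let $\psi$ denote clipping to $[-1,1]$. It is odd and satisfies $e^{\psi(u)}\le1+u+u^2$ for all real $u$. Apply this with $u=\pm\lambda\hat F/n$. By Theorem 2 and the independence of the tasks, every $P$ satisfies
$$\mathbb E\exp\Big(\pm\lambda\Big[\frac1n\sum_i\hat F_\lambda(S_i,P)-\mathbb E\hat F(S,P)\Big]\Big)\le e^{4^r\lambda^2/n}.$$
Integrate over $P\sim\mathcal P$, and apply Markov's inequality at level $\delta/2$ for each sign. The change of measure inequality $\mathbb E_{\mathcal Q}X\le D_{KL}(\mathcal Q\|\mathcal P)+\ln\mathbb E_{\mathcal P}e^X$ and the bias bound of Theorem 2 then give the first claim.

The hyper-posterior $\mathcal Q^\circ$ minimizes $\frac1n\sum_i\mathbb E_{\mathcal Q}\hat F_\lambda(S_i,P)+\Gamma(\mathcal Q)$. Using the upper bound at $\mathcal Q^\circ$ and the lower bound at $\mathcal Q$ gives the second claim. ∎

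For Corollary 3, choose $b\ge2$ with $(3b/4)^\gamma\ge4$, and set $c_\gamma=10^{-10}b^{-3}\ln(3/2)$. Let $r$ be the least integer with $8(4/(3b))^r\le\varepsilon/2$. Then
$$1\le r\le1+\frac{\ln(16/\varepsilon)}{\ln(3/2)}\le10^{-10}b^{-3}\kappa,\qquad 4^r\le4(16/\varepsilon)^\gamma.$$
Put $K'=K+\ln(2/\delta)$ and $\lambda=2^{-r}\sqrt{nK'}$. Then $\Gamma(\mathcal Q)\le2^{r+1}\sqrt{K'/n}+\varepsilon/2$, which is at most $\varepsilon$ for $C_\gamma=64\cdot16^\gamma$. ∎
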